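# Without the Tube: What Jacobian Growth on Generated Paths Guarantees for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathwise error bounds for flow matching use the learned Jacobian on the segment between a generated path and the population path. The population path is unknown, so one can measure only the growth $\mathcal J$ along the generated path. We study what this statistic guarantees together with a small population loss $\eta$. The source is Gaussian on $\mathbb R^d$, and the population field is $C^1$ and Lipschitz. The learned fields range over a fixed, sufficiently large class of $C^1$ fields with linear growth and no spatial Jacobian bound.

Suppose $\mathbb Ee^{q\mathcal J}$ is bounded by a sufficiently large constant. For $0<q<d$, every such population field, and every $p\ge1$, the worst case $W_p$ error has exact order
$$\sqrt{\log(1/\eta)}\,\big[\eta\log(1/\eta)\big]^{q/(p(q+d))}.$$
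For $q>d$, the worst case $W_1$ error has order $\sqrt\eta$. The critical moment is therefore the dimension, although two moments suffice on the segment. We also find the sharp $W_2$ guarantee when $\mathcal J\le J$ outside an event of small positive probability. Up to a logarithm, its amplification factor is $e^{dJ/2}$, compared with $e^J$ when the bound holds on every path. The moment lower bound combines cavitation with repeated compression on small scales.

## 1 Introduction

A flow matching sampler draws $Z\sim\gamma=\mathcal N(0,I_d)$ and integrates a learned velocity field (Lipman et al., 2023):
$$\dot X_t(z)=v(t,X_t(z)),\qquad X_0(z)=z .$$
Training controls the squared error $\eta$ between $v$ and a population field $u$, averaged over the population marginals. Classical bounds turn this loss into output error through a global Lipschitz constant of $v$ (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024).

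Anonymous (2026) replaces that constant by two random quantities. The first is the pathwise stability factor
$$\mathsf A_v(z)=e^{\mathcal J_v(z)},\qquad \mathcal J_v(z)=\int_0^1\|D_xv(t,X_t(z))\|_{\rm op}\,dt .$$
Its quantiles can be estimated by running the sampler, and that paper reports them for trained models. The second is a tube factor $\mathsf A_{\rm tube}$, which uses the largest Jacobian between the generated and population paths. The generation error bounds use the tube factor. For example, Appendix H.1 of that paper gives
$$W_1(\widehat\mu,\mu)\le\|\mathsf A_{\rm tube}\|_{L^2(\gamma)}\sqrt\eta\tag{1}$$
for the generated and population laws. The tube cannot be computed without the population flow, and Proposition 1 of that paper needs a Hessian bound to control it from one path.

We ask how far this framework can be pushed: *What does the measurable factor $\mathsf A_v$ guarantee, with no information about the Jacobian or Hessian elsewhere?*

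It guarantees a polynomial rate, but the rate depends on the dimension. A flow with factor $a$ can contract every direction by $a$, and hence volume by $a^d$. A velocity error confined to the contracted mass is then discounted by $a^{-d}$ in the loss. The obstacle is that some paths must fill the vacated space and absorb the shear. We show that these paths can be kept within a $q$th moment budget whenever $q<d$.

**Contributions.** Under the assumptions of Section 2, Theorem 1 bounds terminal error using only the generated path. Theorem 2 gives matching rates, including logarithms, for all moments $q<d$. In particular, Equation 1 fails for $d\ge3$ if the tube is replaced by the path, even with an extra constant. Theorem 3 shows that $q=d$ is the threshold for the square root rate in $W_1$. Theorem 4 gives the sharp guarantee from one quantile. We do not determine the sharp $W_2$ exponent for $q\ge d\ge2$. Appendix A discusses prior work.

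## 2 An Error Bound Along Generated Paths

Call a field on $[0,1]\times\mathbb R^d$ *regular* if it and its spatial derivative are jointly continuous. Fix $K>L\ge0$ and a regular population field with
$$|u_t(0)|+\|D_xu_t(x)\|_{\rm op}\le L\qquad\text{for all }t,x .\tag{2}$$
This is the population assumption of Anonymous (2026, Theorem 3). Let $P_t$ be the flow of $u$, and set $\mu_t=(P_t)_\#\gamma$ and $\mu=\mu_1$.

Let $\mathcal V_K$ be the class of regular fields with $|v(t,x)|\le K(1+|x|)$. Unlike the class in that theorem, it places no bound on $D_xv$. For $v\in\mathcal V_K$, write
$$\widehat\mu_v=(X_1)_\#\gamma,\qquad \eta(v)=\int_0^1\!\!\int|v(t,x)-u_t(x)|^2\,\mu_t(dx)\,dt .$$
Expectations are over $Z\sim\gamma$. We also use
$$\ell(\varepsilon)=1+\log(1/\varepsilon),\quad \rho(z)=1+|z|,\quad \Delta=|X_1-P_1|,\quad \bar\Delta=\min\{\Delta,1/\rho\}.$$

**Theorem 1 (Terminal error from one path).** *Under Equation 2, every $v\in\mathcal V_K$ satisfies*
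$$\mathbb E\big[\mathsf A_v^{-d}\,\bar\Delta^2\big]\le e^{1+(d+4)L}\,\eta(v),\qquad \Delta\le(e^K+e^L)\rho^2\bar\Delta .$$

The proof in Appendix B is a change of variables, stopped before the Gaussian density can fall by more than a constant factor. The next two sections show that the power $d$ reflects actual worst case behavior.

## 3 What Moments of Path Growth Guarantee

For $q>0$, $1\le p<\infty$, and $M\ge2e^{qL}$, define
$$\mathcal W_p(\varepsilon)=\sup\big\{W_p(\widehat\mu_v,\mu):\ v\in\mathcal V_K,\ \eta(v)\le\varepsilon,\ \mathbb E\mathsf A_v^q\le M\big\}.$$
The population field has $\mathsf A_u\le e^L$, so it belongs to this class.

**Theorem 2 (Sharp rate below the dimension).** *Fix any $u$ satisfying Equation 2. Let $K>L$, $0<q<d$, $p\ge1$, and $M\ge2e^{qL}$, and put $\theta=q/(q+d)$. For all sufficiently small $\varepsilon>0$,*
$$\mathcal W_p(\varepsilon)^p\asymp M^{1-\theta}\,\varepsilon^{\theta}\,\ell(\varepsilon)^{p/2+\theta}.$$
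*The comparison constants depend only on $d,K,L,p,q$. The range of $\varepsilon$ may also depend on $M$.*

With $q=2$ and $d\ge3$, the worst case $W_1$ error is $\varepsilon^{2/(d+2)}$ times a power of the logarithm. The same moment of the tube factor gives $\varepsilon^{1/2}$.

The lower bound acts on a half space at distance $R$, with Gaussian mass $m$. We compress almost all of this mass into a set of volume fraction $a^{-d}$, at moment cost $ma^q$. What remains outside the set has arbitrarily small mass, even after weighting by $\mathsf A^q$. We can therefore move the set a distance of order $R$ while the velocity error vanishes in the surrounding space. The loss is of order $ma^{-d}R^{-2}$, and $W_p^p\gtrsim mR^p$. Choosing $ma^q\asymp M$ gives the rate. Appendix C constructs the compression, and Appendix D.3 completes the proof.

**Theorem 3 (The critical moment).** *Keep the other assumptions of Theorem 2, but let $q\ge d$. Put*
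$$\theta_*=\frac q{q+1}\quad(d=1),\qquad \theta_*=\frac{q-d+2}{q-d+4}\quad(d\ge2).$$
*For small $\varepsilon$, with constants depending on $d,K,L,p,q,M$,*
$$c\sqrt\varepsilon\le\mathcal W_p(\varepsilon)\le C\begin{cases}\sqrt\varepsilon,&1\le p<2\theta_*,\\ \varepsilon^{\theta_*/p}\,\ell(\varepsilon)^{1/2+\theta_*/p},&p\ge2\theta_* .\end{cases}$$
*In particular, $\mathcal W_1(\varepsilon)\asymp\sqrt\varepsilon$ for $q>d$. Together with Theorem 2, this gives, for every $q>0$,*
$$\lim_{\varepsilon\downarrow0}\frac{\log\mathcal W_1(\varepsilon)}{\log\varepsilon}=\min\Big\{\frac q{q+d},\frac12\Big\}.$$

For $q>d\ge3$ we have $\theta_*>q/(q+d)$. Thus the formula of Theorem 2 stops holding beyond $q=d$ in $W_2$ as well. However, no finite moment restores the square root exponent in that metric.

**Proposition 1 (Finite moments and $W_2$).** *Let $u=0$, $L=0$, $K>0$, and $M\ge2$. For every $d\ge1$, every $q>0$, and all small $\varepsilon$,*
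$$\mathcal W_2(\varepsilon)^2\ge c\,\varepsilon^{q/(q+1)}\,\ell(\varepsilon)^{-1/(q+1)} .$$

The rate $\sqrt\eta\,\ell(\eta)^{(d+4)/4}$ of Anonymous (2026) therefore does not survive if its spatial Jacobian bound is weakened to any single moment of $\mathsf A_v$.

## 4 What a Quantile of Path Growth Guarantees

Finitely many sampled paths give confidence bounds for quantiles of $\mathcal J_v$ (Anonymous, 2026, Proposition 2). The next theorem determines what one such quantile implies.

**Theorem 4 (Sharp rate from a quantile).** *Fix any $u$ satisfying Equation 2, and let $K>L$. There is $c_0>0$ with the following property. Let $J\ge L$, $0<\delta\le c_0$, and $0<\varepsilon\le c_0e^{-dJ}$. Then*
$$\sup_{\substack{v\in\mathcal V_K,\ \eta(v)\le\varepsilon\\ \mathbb P(\mathcal J_v>J)\le\delta}}W_2(\widehat\mu_v,\mu)\asymp e^{dJ/2}\sqrt\varepsilon\,\ell(e^{dJ}\varepsilon)+\sqrt{\delta\,\ell(\delta)} .$$
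*All constants depend only on $d,K,L$. For $\delta=0$, the supremum is at most $e^J\sqrt\varepsilon$.*

The first term does not shrink with $\delta$. An arbitrarily small set of exceptional paths changes the amplification from $e^J$ to $e^{dJ/2}$, up to the logarithm. For $d\ge3$, substituting a high quantile of $\mathcal J_v$ into the Grönwall bound can thus understate the error by a factor exponential in $J$.

**Table 1.** Guarantees at small loss $\eta$ under the assumptions of Section 2. The first two rows are from Anonymous (2026).

| Information about the learned Jacobian | Terminal error |
|---|---|
| Linear growth over all states | Worst case $W_2\asymp\sqrt\eta\,\ell(\eta)^{(d+4)/4}$ for large $K$ |
| Second moment on the tube | $W_1\lesssim\sqrt\eta$ |
| Moment $q<d$ on the path | Worst case $W_1\asymp\sqrt{\ell(\eta)}\,[\eta\ell(\eta)]^{q/(q+d)}$ |
| Moment $q>d$ on the path | Worst case $W_1\asymp\sqrt\eta$ |
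| Quantile $J$ at level $1-\delta$ on the path | Worst case $W_2\asymp e^{dJ/2}\sqrt\eta\,\ell(e^{dJ}\eta)+\sqrt{\delta\ell(\delta)}$ |

## 5 Conclusion

For Lipschitz population fields and learned fields of linear growth, the Jacobian on generated paths controls generation error without a tube or a Hessian bound. The price is volume compression, which makes $d$ the critical moment and gives a quantile the factor $e^{dJ/2}$. These are worst case statements, and they do not show that training produces such fields. For $q\ge d\ge2$, Theorem 3 and Proposition 1 leave a gap in the $W_2$ exponent.

## A Prior Work on Loss, Compression, and Sampling Error

**From velocity error to terminal error.** The closest work is Anonymous (2026), which defines the path and tube factors. We borrow three devices from the proof of its Theorem 3: population flow coordinates, stopping at distance $1/\rho$, and accelerating mass through the Gaussian tail.

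Benton et al. (2024) use the Alekseev–Gröbner formula, as we do in Theorem 3. They also observe that an irregular learned flow could concentrate on sets that the loss barely sees. Theorems 2 and 4 quantify this effect when path growth is constrained. Changing variables through a compression bound is standard for rough flows (Crippa & De Lellis, 2008).

Huang et al. (2026) bound total variation error using a divergence matching loss, which compares derivatives of the learned and population fields. Zhou (2026) shows that small loss does not prevent an Euler discretization from diverging in Wasserstein distance. Our lower bounds concern the exact ODE.

**Compression.** Moving mass cheaply after squeezing it goes back to Michor & Mumford (2005) and Jerrard & Maor (2019). Proposition 1 adapts the compression wave of the former. Radial cavitation, with its integrability threshold $q<d$, is classical (Ball, 1982). Hencl (2011) constructs $W^{1,q}$ homeomorphisms, $q<d$, whose Jacobian determinant vanishes almost everywhere. Faraco et al. (2016) obtain related maps from laminates.

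Those results control the derivative of a final map. Here we must control accumulated expansion and contraction along a whole flow, with the exact dependence on the compressed volume. Proposition 2 provides this.

## B Proofs of the Upper Bounds

Write $\varphi$ for the Gaussian density, $r=v-u$, and $\mathsf A=\mathsf A_v$. Both flows consist of $C^1$ diffeomorphisms. By the variational equation, the singular values of $DX_t(z)DX_s(z)^{-1}$ and their reciprocals are at most
$$\exp\int_s^t\|D_xv(t',X_{t'}z)\|\,dt'\qquad(s\le t).$$
Likewise $P_t^{\pm1}$ are $e^L$-Lipschitz. Linear growth gives $\rho(P_t^{\pm1}x)\le e^L\rho(x)$ and $\rho(X_t^{\pm1}x)\le e^K\rho(x)$. Finally,
$$|y-z|\le1/\rho(z)\ \Longrightarrow\ |y|^2\le|z|^2+2\ \Longrightarrow\ \varphi(z)\le e\,\varphi(y).\tag{3}$$

*Proof of Theorem 1.* Linear growth gives $\Delta\le(e^K+e^L)\rho$, which implies the second claim.

Let $Y_t=P_t^{-1}\circ X_t$, so that $\dot Y_t=DP_t(Y_t)^{-1}r(t,P_tY_t)$. Let $\tau(z)$ be the first time that $|Y_t(z)-z|=1/\rho(z)$, with $\tau=1$ if there is none. Since $\Delta\le e^L|Y_1-z|$,
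$$\bar\Delta(z)\le e^{2L}\int_0^{\tau}|r(t,P_tY_tz)|\,dt .$$
We have $\det DY_t\ge e^{-dL}\mathsf A^{-d}$. For $t\le\tau$, Equation 3 therefore gives
$$\mathsf A(z)^{-d}\varphi(z)\le e^{1+dL}\varphi(Y_tz)\det DY_t(z).$$
Apply Cauchy–Schwarz in time, insert this inequality, and extend the time integral to $[0,1]$. The substitution $y=Y_t(z)$ gives $e^{1+(d+4)L}\eta(v)$. □

**Lemma 1 (Removing the truncation).** *Let $0<\theta\le1$ and $0<\varepsilon\le1$, and let $E$ be an event. If $p\ge2\theta$, then*
$$\mathbb E[\Delta^p1_E]\le C\ell(\varepsilon)^{p/2+\theta}\,\mathbb E[\bar\Delta^{2\theta}1_E]+C\varepsilon .$$
*If $p<2\theta$, then $\|\Delta\|_p\le C\|\bar\Delta\|_{2\theta}$.*

*Proof.* For $p\ge2\theta$, the bound $\rho\bar\Delta\le1$ gives $\Delta^p\le C\rho^{p+2\theta}\bar\Delta^{2\theta}$. Use this on $|z|\le R=2\sqrt{\ell(\varepsilon)}$. The complement contributes at most $Ce^{-R^2/4}\mathbb E[\rho^pe^{|Z|^2/4}]\le C\varepsilon$. For $p<2\theta$, apply Hölder's inequality to $\Delta\le C\rho^2\bar\Delta$. □

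The common initial state couples the two laws, so $W_p(\widehat\mu_v,\mu)\le\|\Delta\|_p$.

*Upper bound in Theorem 2.* For any $q>0$ and $\theta=q/(q+d)$, Hölder's inequality and Theorem 1 give
$$\mathbb E\bar\Delta^{2\theta}\le\big(\mathbb E[\mathsf A^{-d}\bar\Delta^2]\big)^\theta(\mathbb E\mathsf A^q)^{1-\theta}\le C\varepsilon^\theta M^{1-\theta}.\tag{4}$$
If $q<d$, then $2\theta<1\le p$, and Lemma 1 applies. □

*Upper bound in Theorem 3.* By Lemma 1, it suffices to show $\|\bar\Delta\|_{2\theta_*}\le C\sqrt\varepsilon$. For $d=1$ this is Equation 4.

Let $d\ge2$ and $\bar q=q-d+2\in[2,q]$. For fixed $x$, put $Z_s=Y_s^{-1}(x)$. Differentiating $X_s(Z_s)=P_sx$ gives
$$\dot Z_s=-DX_s(Z_s)^{-1}r(s,P_sx),\qquad \frac d{ds}X_1(Z_s)=-DX_1(Z_s)DX_s(Z_s)^{-1}r(s,P_sx).\tag{5}$$
The curve $X_1(Z_s)$ runs from $X_1x$ to $P_1x$. Define
$$N_s(z)=\max\big\{\|DX_s(z)^{-1}\|,\ \|DX_1(z)DX_s(z)^{-1}\|\big\}.$$
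Let $\tau(x)$ be the first time that $|Z_s-x|=1/\rho(x)$, with $\tau=1$ if there is none. Use the first identity in Equation 5 if this distance is reached, and the second otherwise. In both cases
$$\bar\Delta(x)\le G(x)\Big(\int_0^1|r(s,P_sx)|^2ds\Big)^{1/2},\qquad G(x)^2=\int_0^\tau N_s(Z_s)^2ds .$$

The singular value bounds give
$$\|DX_s^{-1}\|^{\bar q}\det DX_s\le\mathsf A^{\bar q-1}\mathsf A^{d-1}=\mathsf A^q .$$
They also give
$$\|DX_1DX_s^{-1}\|^{\bar q}\det DX_s\le\mathsf A^{\max\{\bar q,d\}}\le\mathsf A^q,$$
because these two factors use the separate time intervals $[s,1]$ and $[0,s]$. By Jensen's inequality, Equation 3, and the substitution $x=Y_s(z)$,
$$\mathbb EG^{\bar q}\le e\int_0^1\!\!\int N_s(z)^{\bar q}\det DY_s(z)\,\varphi(z)\,dz\,ds\le e^{1+dL}M .$$
Since $1/(2\theta_*)=1/\bar q+1/2$, Hölder's inequality finishes the proof. □

*Upper bound in Theorem 4.* Let $E=\{\mathcal J_v\le J\}$ and $\varepsilon'=e^{dJ}\varepsilon$. Theorem 1 gives $\mathbb E[\bar\Delta^21_E]\le C\varepsilon'$. Lemma 1 with $\theta=1$ then gives $\mathbb E[\Delta^21_E]\le C\varepsilon'\ell(\varepsilon')^2$. On $E^c$, use $\Delta\le C\rho$ and split at $|z|=2\sqrt{\ell(\delta)}$. This contributes at most $C\delta\ell(\delta)$.

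If $\delta=0$, continuity gives $\mathcal J_v\le J$ everywhere. The second identity in Equation 5 then gives $\|\Delta\|_2\le e^J\sqrt\varepsilon$. □

## C Compression with Bounded Moments

Fix $0<q<d$. Constants in this appendix depend only on $d$, $q$, and the exponents chosen in the proof.

A *motion* in an open cube $Q$ is a field $w\in C_c^\infty((0,1)\times Q;\mathbb R^d)$. Write $\Phi_w$ for its terminal map, and define its *weighted image*
$$\lambda_w(S)=\int_Q\mathsf A_w(z)^q\,1_S(\Phi_wz)\,dz .$$
Monotone time changes preserve terminal maps and stability factors. We may therefore specify a motion by a smooth field on any compact time interval, with compact spatial support in $Q$. When motions are run in succession, their factors multiply along each path.

**Definition 1 (Compression scheme).** A *scheme* in $Q$ consists of a compact set $F\subset\overline Q$ and motions $(w_n)_{n\ge1}$ such that
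$$\sup_n\|w_n\|_\infty<\infty,\qquad \lambda_{w_n}(Q\setminus F)\to0 .$$
Its *volume* is $|F|/|Q|$, and its *cost* is $\sup_n\lambda_{w_n}(Q)/|Q|$. An exponent $s>0$ is *attained* if there is $C$ such that, for every $\beta\in(0,1]$, some scheme has volume at most $C\beta$ and cost at most $C\beta^{-s}$.

Translations and the rescaling $w\mapsto hw(t,\cdot/h)$ preserve volume and cost, so the choice of cube is immaterial. Note that $F$ does not depend on $n$.

**Lemma 2 (Cavitation).** *The exponent $q$ is attained.*

*Proof.* For $\beta>1/4$, take $F=\overline Q$ and $w_n=0$. Otherwise, use Vitali's covering theorem to choose finitely many disjoint closed balls in $Q$ that cover all but a fraction $\beta$ of its volume. Put the closure of the remainder in $F$, and use the zero field there. We describe the motion in one ball, rescaled to the unit ball.

Choose a smooth $g_0$ with $0\le g_0'\le1$, with $g_0=1-\beta$ on $[0,1/2]$, and with $g_0(y)=y$ for $y\ge1-\beta/2$. Choose a smooth, concave, nondecreasing $\chi$ with $\chi(y)=y$ near zero and $\chi=1$ on $[2,\infty)$. Set $g(y)=\chi(4ny)g_0(y)$. Concavity gives $y\chi'(y)\le1$. Hence $g'(y)$ and $g(y)/y$ lie in $[0,2/y]$ for $0<y\le1$.

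The maps
$$z\longmapsto\Big(1-t+t\frac{g(|z|)}{|z|}\Big)z,\qquad0\le t\le1-\beta,$$
are smooth diffeomorphisms. They are linear near the origin, equal the identity near the boundary, and move points at speed at most one.

Along the path from $z$, the Jacobian of the generating field is symmetric, with eigenvalues
$$\frac{\nu-1}{1-t+t\nu},\qquad\nu\in\{g'(|z|),\ g(|z|)/|z|\}.$$
This expression increases with $\nu$. With $\nu_*=2/|z|$, its absolute value is therefore at most
$$\frac1{1-t}+\frac{\nu_*-1}{1-t+t\nu_*}.$$
Integration in time gives $\mathsf A_{w_n}(z)\le2/(\beta|z|)$. Since $q<d$, the cost is at most $C\beta^{-q}$.

Every point with $|z|\ge1/(2n)$ ends in the shell $1-2\beta\le|x|\le1$. Add this shell to $F$. The total volume is at most $C\beta$, and the weighted mass left inside the shell's inner boundary is at most $C\beta^{-q}n^{q-d}\to0$. □

We now improve the exponent from $q$ to $q/d$. We also show that only a negligible part of the volume and cost bounds comes from outside a family of well separated balls.

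**Proposition 2 (Sharp compression).** *There are $\sigma\in(0,1)$ and $C$ such that the following holds for every sufficiently large $a$. The cube $Q=(0,1)^d$ has a scheme $(F,(w_n))$ and a finite union $\mathcal C\subset Q$ of closed balls, called cores, such that for all $n$,*
$$\begin{aligned}|F|&\le Ca^{-d},&\lambda_{w_n}(Q)&\le Ca^q,\\ |F\setminus\mathcal C|&\le Ca^{-d-\sigma},&\lambda_{w_n}(Q\setminus\mathcal C)&\le Ca^{q-\sigma}.\end{aligned}\tag{6}$$
*The cores have a common radius $r_0$. Their centers are at distance at least $\sqrt a\,r_0$ from each other and from $\partial Q$.*

*Proof.* Suppose $s$ is attained. Fix $\omega>1$ with $\omega s\ne1$, and let $a\ge1$. We build a new scheme in two stages.

**First stage.** Work in a large cube formed from $N^d$ cells $2\pi j+[-\pi,\pi]^d$, with $j\in\mathbb Z^d$. For time $\log a$, run the field
$$-\chi(x)(\sin x_1,\dots,\sin x_d).$$
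Here $\chi$ is smooth and compactly supported in the cube, with $0\le\chi\le1$ and $|\nabla\chi|\le C$. It equals one on all cells that do not touch the boundary. Each cell is invariant, since the field is tangent to its faces.

The boundary cells have $\mathsf A\le a^C$ and volume fraction at most $2d/N$. Put them in $F$ and do not move them again. Choose $N$ so large that they contribute at most $a^{-d-1}$ to both volume and cost.

In an interior cell, the Jacobian has norm at most one, so $\mathsf A\le a$. Center the cell at zero. Each coordinate satisfies $\tan(x_i(t)/2)=e^{-t}\tan(x_i(0)/2)$. The image of Lebesgue measure thus has density
$$\prod_{i=1}^d\frac a{\cos^2(y_i/2)+a^2\sin^2(y_i/2)}\le Ca^d\,\Pi(y)^{-2},\qquad\Pi(y)=\prod_{i=1}^d(1+a|y_i|).$$

**Second stage.** Divide each interior cell into congruent subcubes of side at most $1/a$. On each subcube, $\Pi$ varies by a factor of at most $2^d$. In the subcube centered at $y'$, run the $n$th motion of a scheme with exponent $s$ and parameter $\beta=\Pi(y')^{-\omega}$. Add its compact set to $F$.

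There are finitely many subcubes, and the weighted image of the first stage has bounded density. The two stages together therefore form a scheme. For any union $U$ of subcubes in one cell,
$$|F\cap U|\le C\int_U\Pi^{-\omega},\qquad\lambda_{w_n}(U)\le Ca^{q+d}\int_U\Pi^{\omega s-2}.\tag{7}$$
For real $\nu\ne1$, we have $\int_{-\pi}^\pi(1+a|y|)^{-\nu}dy\le C_\nu a^{-\min\{\nu,1\}}$. The new scheme thus has volume at most $Ca^{-d}$ and cost at most $Ca^{q+d(\omega s-1)_+}$. Taking $a=\beta^{-1/d}$ shows that
$$\frac qd+(\omega s-1)_+\quad\text{is attained.}$$

**Iteration.** Let $s_*$ be the infimum of the attained exponents. It is finite by Lemma 2. Letting $s\to s_*$ and $\omega\downarrow1$ gives $s_*\le q/d+(s_*-1)_+$. Since $q<d$, this forces $s_*<1$. Fix an attained $s<1$ and $\omega>1$ with $\omega s<1$. The construction with these values gives the first line of Equation 6.

**Cores.** Take the ball of radius $a^{-1/2}$ about the center of each interior cell. For large $a$, every subcube not contained in this ball lies in $\{\max_i|y_i|\ge a^{-1/2}/(2\sqrt d)\}$. For $\nu>1$, the integral of $\Pi^{-\nu}$ over that region is at most $Ca^{-d-(\nu-1)/2}$. Equation 7 now gives the second line of Equation 6, with $\sigma=\frac12\min\{\omega-1,1-\omega s\}$.

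The centers are at distance at least $\pi$ from each other and from the boundary. Rescaling to the unit cube finishes the proof. □

## D Proofs of the Lower Bounds

Constants $c,C$ now depend only on $d,K,L,p,q$.

### D.1 Transport in the Gaussian Tail

For large $R$, let $H=\{z_1>R\}$ and $m=m(R)=\gamma(H)$. Let $\phi$ be the one dimensional Gaussian density. We use the standard estimates
$$m(R)\asymp\phi(R)/R,\qquad m(R+y)\le e^{-Ry}m(R)\quad(y\ge0).\tag{8}$$

Put $\xi_t(x)=e_1\cdot P_t^{-1}(x)$. This function is $e^L$-Lipschitz, is constant along population paths, and has a standard Gaussian law under $\mu_t$. Choose $t_0\in(0,1]$ with $e^{Lt_0}\le3/2$. For $t\le t_0$, we have $\|DP_t^{-1}-I\|\le e^{Lt}-1\le1/2$, so $\partial_1\xi_t\ge1/2$. If $\psi\ge0$ vanishes for $t>t_0$, then along every path of $u+\psi e_1$,
$$\frac d{dt}\xi_t=\psi\,\partial_1\xi_t\ge\frac\psi2 .\tag{9}$$

Fix a continuous $\zeta:[0,1]\to[0,1]$ supported in $[0,t_0]$, with $\zeta_0=\int\zeta>0$. Set
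$$K'=\frac{K+L}2,\qquad\alpha=\frac{K-L}{2e^L},\qquad k=\frac4{\alpha\zeta_0},\qquad f(y)=\frac{y_+^2}{1+y_+^2}.$$
On $\{\xi_t>R\}$ we have $R\le e^L\rho(x)$. Hence, for a regular field $b$,
$$|b|\le\alpha R\ \text{ and }\ b=0\text{ on }\{\xi_t\le R\}\quad\Longrightarrow\quad u+b\in\mathcal V_{K'} .\tag{10}$$
Since $y-1/y$ is a primitive of $1/f$ on $(0,\infty)$,
$$y(0)\ge k/R\ \text{ and }\ \dot y\ge\tfrac12\alpha R\zeta f(y)\quad\Longrightarrow\quad y(1)\ge\tfrac12\alpha\zeta_0R-R/k=R/k .\tag{11}$$

**Lemma 3 (Separation).** *Fix $c_1>0$. If $R$ is large and $\widehat\mu\{\xi_1\ge R+R/(2k)\}\ge c_1m$, then $W_p(\widehat\mu,\mu)^p\ge c\,c_1mR^p$.*

*Proof.* By Equation 8, $\mu\{\xi_1>R+R/(4k)\}\le c_1m/2$ for large $R$. Every coupling therefore moves mass at least $c_1m/2$ through a distance at least $e^{-L}R/(4k)$. □

The next lemma shows that a motion on a small spatial scale can be inserted at negligible loss.

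**Lemma 4 (Splicing).** *For $h\downarrow0$, let $w^h$ and $b^h$ be regular fields. Suppose $w^h$ vanishes near $t=1$, $\|w^h\|_\infty=O(h)$, $\sup_h\|b^h\|_\infty<\infty$, and $u+b^h\in\mathcal V_{K'}$. For small $h$, there is $v^h\in\mathcal V_K$ whose paths are, up to a monotone time change, those of $w^h$ followed by those of $u+b^h$. Moreover,*
$$\eta(v^h)\le\eta(u+b^h)+o(1).$$

*Proof.* Put $\tau=\sqrt h$. Define $\vartheta:[\tau,1]\to[0,1]$ by $\vartheta(\tau)=0$ and $\dot\vartheta(t)=\min\{1,(t-\tau)/\tau\}/(1-3\tau/2)$, so that $\vartheta(1)=1$. Set
$$v^h(t,x)=\begin{cases}\tau^{-1}w^h(t/\tau,x),&t\le\tau,\\ \dot\vartheta(t)\,(u+b^h)(\vartheta(t),x),&t\ge\tau .\end{cases}$$
This field is regular, and it belongs to $\mathcal V_K$ for small $h$. The interval $[0,\tau]$ contributes $o(1)$ to the loss. By dominated convergence, $\dot\vartheta u_{\vartheta}-u$ tends to zero in $L^2(\mu_t\,dt)$ on $[\tau,1]$.

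The densities of $\mu_t$ are continuous in $t$. By Scheffé's lemma, $t\mapsto\mu_t$ is uniformly continuous in total variation. Since the fields $b^h$ are uniformly bounded,
$$\int_\tau^1\dot\vartheta^2\!\int|b^h(\vartheta,x)|^2\mu_t(dx)\,dt\le\int_\tau^1\dot\vartheta\!\int|b^h(\vartheta,x)|^2\mu_{\vartheta}(dx)\,dt+o(1)=\eta(u+b^h)+o(1).$$
Minkowski's inequality gives the claim. □

In both constructions below, we tile $H$ by cubes $Q_j$ of side $h$ and let $h\to0$ with $R$ and $a$ fixed. For small $h$,
$$\sum_jh^d\sup_{Q_j}\varphi\le2m .\tag{12}$$
We also use periodic averaging: the rescalings of a fixed bounded periodic function converge weak-$*$ in $L^\infty$ to its mean.

### D.2 Lower Bound in Theorem 4

Let $a\ge1$ and $0<\iota\le1/(4d)$. Put $Q=(-1/2,1/2)^d$ and $Q'=(1-\iota)\overline Q$. Choose $\chi\in C_c^\infty(Q)$ equal to one near $Q'$, and run $-\chi(x)x$ for time $\log a$. Paths from $Q'$ have factor $a$ and end in $F=Q'/a$. Choose $\Xi\in C_c^\infty(Q/a;[0,1])$ equal to one near $F$. Copy the motion, the set, and the cutoff into every tile of $H$, obtaining $w^h$, $F_h$, and $\Xi_h$. Both $w^h$ and $\Xi_h$ vanish outside $H$.

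Let $\dot y=\frac12\alpha R\zeta f(y)$ with $y(0)=k/R$, and let $S_t$ be the flow of $u+2\dot y(t)e_1$. Equation 9 gives
$$\xi_t(S_tz)\ge z_1+y(t)-k/R .\tag{13}$$
Define $b^h(t,x)=2\dot y(t)\,\Xi_h(S_t^{-1}x)\,e_1$. It satisfies the conditions of Equation 10. The flow $S_t$ does not depend on $h$, so periodic averaging and Equations 8 and 13 give
$$\limsup_{h\to0}\eta(u+b^h)\le a^{-d}\int_0^14\dot y^2\,\mu_t(S_tH)\,dt\le a^{-d}m\,\alpha^2R^2\sup_{y>0}y^4e^{k-Ry}\le\frac{Cm}{a^dR^2}.$$

Splice $w^h$ and $u+b^h$ by Lemma 4. Paths starting in $\{z_1<R\}$ have factor at most $e^L$. Paths starting in a copy of $Q'$ reach $F_h$ and then follow $S_t$. They have factor at most $ae^L$. By Equations 11 and 13, they end in $\{\xi_1\ge R+R/(2k)\}$ when $R$ is large. The remaining starting points have mass at most $2d\iota m\le m/2$, by Equation 12.

Lemma 3 now gives, for all large $R$ and all $a,\iota$ as above, a field $v\in\mathcal V_K$ with
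$$\eta(v)\le\frac{C_1m}{a^dR^2},\qquad W_2^2\ge cmR^2,\qquad\mathbb P(\mathsf A_v>ae^L)\le2d\iota m,\qquad\mathbb P(\mathsf A_v>e^L)\le m .$$
The constants and the threshold on $R$ do not depend on $a$ or $\iota$.

We use this field twice. First take $a=e^{J-L}$, choose $R$ with $C_1e^{dL}m/R^2=\varepsilon':=e^{dJ}\varepsilon$, and choose $\iota$ with $2d\iota m\le\delta$. Then $R^2\asymp\ell(\varepsilon')$, so $W_2^2\ge c\varepsilon'\ell(\varepsilon')^2$. Next choose $R$ with $m=\delta$, and take $a$ so large that the loss is at most $\varepsilon$. Then $W_2^2\ge c\delta\ell(\delta)$. Both values of $R$ are large when $c_0$ is small, and both fields satisfy the constraints. The larger of the two errors gives the claim. □

### D.3 Lower Bound in Theorem 2

Define $a$ by $ma^q=\kappa M$, where the constant $\kappa>0$ is chosen in Step 4. As $R\to\infty$, we have $\log a\sim R^2/(2q)$. Thus $e^{CR}$ is eventually smaller than any fixed positive power of $a$.

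**Step 1: A field that moves the tail.** Set
$$b^0(t,x)=\alpha R\,\zeta(t)\,f(\xi_t(x)-R)\,e_1,$$
and let $S_t^0$ be the flow of $u+b^0$. The field $b^0$ is regular and satisfies the conditions of Equation 10. Also $\|D_xb^0\|\le CR$ and $\operatorname{div}b^0\ge0$. In particular, $\det DS_t^0\ge e^{-dL}$. Equation 8 gives
$$\eta(u+b^0)\le\alpha^2R^2\,\mathbb E(Z_1-R)_+^4\le Cm/R^2 .\tag{14}$$
Equations 9 and 11 give
$$\xi_1(S_1^0z)\ge R+R/k\qquad\text{whenever }z_1\ge R+k/R .\tag{15}$$

**Step 2: Removing the added stretch on the cores.** Copy the scheme of Proposition 2 into every tile of $H$. Denote the resulting objects by $F_h$, $\mathcal C_h$, and $w_n^h$. The cores have radius $r_h=hr_0$ and centers $c_j$. Put $c_j(t)=S_t^0c_j$.

These moving centers stay at least $e^{-CR}\sqrt a\,r_h$ apart, and $\xi_t(c_j(t))\ge R+\sqrt a\,r_h$. For large $R$, the closed balls of radius $3e^Lr_h$ about them are therefore disjoint and contained in $\{\xi_t>R\}$.

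Fix $\chi\in C_c^\infty(B(0,3);[0,1])$ equal to one on $B(0,2)$, and define
$$b^1(t,x)=b^0(t,x)+\sum_j\chi\Big(\frac{x-c_j(t)}{e^Lr_h}\Big)\big[b^0(t,c_j(t))-b^0(t,x)\big].$$
The sum is locally finite, and each value of $b^1$ is a convex combination of values of $b^0$. Hence $b^1$ is regular and satisfies the conditions of Equation 10. The bracket is at most $CRr_h$ on the support of its cutoff. This gives
$$\|D_xb^1\|\le CR,\qquad\|b^1-b^0\|_\infty\le CRh .$$
By Grönwall's inequality, the flow $S_t$ of $u+b^1$ converges uniformly to $S_t^0$ as $h\to0$.

Each $c_j(t)$ is a path of $u+b^1$, and $b^1(t,\cdot)$ is constant within distance $2e^Lr_h$ of it. A first exit argument shows that paths from its core stay within distance $e^Lr_h$. Thus $D_xb^1=0$ along these paths. Let $\Gamma_h=e^L$ on $\mathcal C_h$ and $\Gamma_h=e^{CR}$ elsewhere. Then
$$\mathsf A_{u+b^1}\le\Gamma_h,\qquad\det DS_t\le\Gamma_h^d .\tag{16}$$

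**Step 3: Confining the velocity error to the compressed set.** Since $F$ is compact, there is a smooth $\mathbb Z^d$-periodic $\Xi$, with values in $[0,1]$, that equals one near $F+\mathbb Z^d$ and satisfies $\int_{Q\setminus F}\Xi\le a^{-d-1}$. Let $\Xi_h$ be its rescaling to the tiling, and set
$$b^h(t,x)=\Xi_h(S_t^{-1}x)\,b^1(t,x).$$
This field is regular and satisfies the conditions of Equation 10. It agrees with $b^1$ near $S_t(F_h)$. Hence paths of $u+b^h$ from $F_h$ follow $S_t$ and have factor at most $\Gamma_h$. For the other paths we use
$$\Lambda_h=\sup_{t,x}\|D_x(u+b^h)\|<\infty,$$
which does not depend on $n$.

Write $\mu_t(x)$ for the population density, and put $g_h(t,z)=|b^1(t,S_tz)|^2\mu_t(S_tz)$. This function vanishes outside $H$. The substitution $x=S_tz$ and Equation 16 give
$$\eta(u+b^h)\le\int_0^1\!\!\int_H\Xi_h\Gamma_h^d\,g_h\,dz\,dt .$$
As $h\to0$, $g_h$ converges pointwise to $g_0(t,z)=|b^0(t,S_t^0z)|^2\mu_t(S_t^0z)$. The bounds $\mu_t(x)\le e^{dL}\varphi(P_t^{-1}x)$ and $\rho(P_t^{-1}S_tz)\ge e^{-K-L}\rho(z)$ give a common Gaussian majorant. The convergence therefore holds in $L^1$.

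On $H$, the function $\Xi_h\Gamma_h^d$ is the rescaling of a fixed bounded periodic function. By Equation 6, its mean is at most $Ca^{-d}+Ce^{CR}a^{-d-\sigma}\le Ca^{-d}$. Periodic averaging, the bound $\det DS_t^0\ge e^{-dL}$, and Equation 14 yield
$$\limsup_{h\to0}\eta(u+b^h)\le Ca^{-d}\iint g_0\le Ca^{-d}\,\eta(u+b^0)\le\frac{Cm}{a^dR^2}.\tag{17}$$

**Step 4: The moment.** For each $h$, choose $n=n(h)$ so large that
$$e^{q\Lambda_h}\lambda_{w_n}(Q\setminus F)\le h .\tag{18}$$
The speeds in a scheme are uniformly bounded, so $\|w_{n(h)}^h\|_\infty=O(h)$. Let $v^h\in\mathcal V_K$ be the splice of $w_{n(h)}^h$ and $u+b^h$.

Paths from $\{z_1<R\}$ have factor at most $e^L$. Divide the paths from $H$ according to whether the first stage ends in $F_h\cap\mathcal C_h$, in $F_h\setminus\mathcal C_h$, or outside $F_h$. Equations 6, 12, 16, and 18 give
$$\mathbb E\mathsf A_{v^h}^q\le e^{qL}+2m\big[Ce^{qL}a^q+Ce^{CR}a^{q-\sigma}+h\big]\le e^{qL}+C_2\kappa M$$
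for large $R$. The constant $C_2$ does not depend on $\kappa$ or $M$. Choose $\kappa=1/(2C_2)$. Since $M\ge2e^{qL}$, the moment is at most $M$.

**Step 5: The terminal error.** Stability factors are at least one. By Equations 12 and 18, the points of $H$ whose first stage ends outside $F_h$ have mass at most $2mh$.

Consider any other starting point with $z_1\ge R+2k/R$. It stays in its tile during the first stage and then follows $S_t$. For small $h$, Equation 15 shows that it ends in $\{\xi_1\ge R+R/(2k)\}$. By Equation 8, these points have mass at least $cm$. Lemmas 3 and 4 and Equation 17 give, for small $h$,
$$W_p(\widehat\mu_{v^h},\mu)^p\ge cmR^p,\qquad\eta(v^h)\le C_3M^{-d/q}m^{1+d/q}R^{-2}.$$

The last expression is continuous in $R$ and decreases to zero. For small $\varepsilon$, choose $R$ so that it equals $\varepsilon$. Then $R^2\asymp\ell(\varepsilon)$ and $m\asymp M^{1-\theta}(\varepsilon R^2)^\theta$. Substituting these into the first inequality proves the lower bound. □

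### D.4 Lower Bounds for Higher Moments

*Lower bound in Theorem 3.* Take $v=u+\sqrt\varepsilon\,\zeta(t)e_1$. For $\sqrt\varepsilon\le K-L$, this field belongs to $\mathcal V_K$, with $\eta(v)\le\varepsilon$ and $\mathsf A_v\le e^L$. By Equation 9, the mean of $\xi_1$ under $\widehat\mu_v$ exceeds its mean under $\mu$ by at least $\zeta_0\sqrt\varepsilon/2$. Since $\xi_1$ is $e^L$-Lipschitz, $W_p\ge W_1\ge c\sqrt\varepsilon$. □

*Proof of Proposition 1.* Let $a\ge8$. Choose a smooth nondecreasing $\Omega$ that equals zero on $(-\infty,0]$ and one on $[a^{-2},\infty)$. For $s,t\in[0,1]$, set
$$G_s(y)=\Omega(y-s/a)-\Omega(y-s-2/a),\qquad\Phi_t(y)=y+(1-1/a)\int_0^tG_s(y)\,ds .$$
Then $0\le G_s\le1$. The function $G_s$ vanishes outside $[s/a,s+3/a]$ and equals one on $[s/a+a^{-2},s+2/a]$.

For $y\le2/a$, we have $G_s'(y)\ge0$ and $\int_0^1G_s'(y)\,ds\le a$. For $y\ge2/a$, we have $G_s'(y)\le0$ and $\int_0^1G_s'(y)\,ds\ge-1$. Thus $\Phi_t'(y)$ is monotone in $t$ and stays in $[1/a,a]$. It follows that $\Phi_t$ is a smooth flow with stability factor
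$$\exp\int_0^1|\partial_t\log\Phi_t'(y)|\,dt\le a .$$

We have $\Phi_t(t+3/a)=t+3/a$. Since $G_s(t/a)=1$ for $s\le t-1/a$, we also have $\Phi_t(t/a)\ge t-1/a$. At each time, the velocity is therefore at most one and is supported in a subinterval of $[0,\infty)$ of length at most $4/a$. Every $y\in[1/4,1/2]$ moves by at least $1/4$, because $G_s(y)=1$ for $s\ge1/2$.

Apply this flow to the coordinate $y=R(x_1-R)$, with $a=m^{-1/q}$. For large $R$, the resulting field belongs to $\mathcal V_K$, and Equation 8 gives
$$\mathbb E\mathsf A^q\le1+ma^q=2,\qquad\eta\le Cm^{1+1/q}R^{-2}.$$
The map on the first coordinate is increasing, so it is the optimal coupling of the first marginals. Hence $W_2^2\ge cm/R^2$. Choose $R$ so that the loss bound equals $\varepsilon$. Then $R^2\asymp\ell(\varepsilon)$ and $m\asymp[\varepsilon\ell(\varepsilon)]^{q/(q+1)}$, which gives the claim. □
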